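# Honest and nearly optimal confidence bands for Lipschitz functionals of an arbitrary copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bootstrap approximations for the empirical copula process are justified asymptotically, at a fixed copula and under differentiability assumptions. We consider an i.i.d. sample with continuous margins and a functional of the copula which is Lipschitz for the supremum norm, such as the copula itself or its value at a point. For each small $\varepsilon>0$ we construct a randomized, rank-based confidence band which keeps its level for every sample size and every copula. At every copula, differentiable or not, and for all $n$ beyond a bound depending only on $\varepsilon$ and the dimension, its radius exceeds the local minimax radius by at most $\varepsilon/\sqrt n$ with probability at least $1-\varepsilon$. In this comparison the minimax radius refers to a level raised by $\varepsilon$ and to a fraction $1-\varepsilon$ of the sample. The band is a theoretical construction. For the value of a bivariate copula at a point we also give an explicit direct multiplier interval with the same coverage guarantee. It is asymptotically equivalent to the usual normal interval if the copula is differentiable at that point and its value lies strictly between the Fréchet bounds.

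## 1 Introduction

Nonparametric inference for a copula $C$ usually starts from the process $\sqrt n(C_n-C)$, where $C_n$ is the empirical copula. Its Gaussian limit involves the partial derivatives of $C$. Bücher and Dette (2010) compared three approximations of this limit: the resampling bootstrap of Fermanian, Radulović and Wegkamp (2004), the multiplier bootstrap of Rémillard and Scaillet (2009), and their own direct multiplier bootstrap, which reweights the data and recomputes the copula. The last method needs no estimate of the derivatives. Its justification still needs them to exist, and it gives no guarantee at any finite sample size.

Segers (2012) and Bücher and Volgushev (2013) weakened the smoothness assumption, and Kojadinovic and Stemikovskaya (2019) treated subsampling under Segers' condition. Bücher, Segers and Volgushev (2014) allowed discontinuous derivatives on a null set by passing to a weaker topology. These are limit theorems at a fixed copula.

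At a kink, such as those of the Marshall–Olkin family, general obstructions appear. The resampling bootstrap is inconsistent for functionals which are only directionally differentiable [see Dümbgen (1993) and Fang and Santos (2019)]. Such functionals also have no locally asymptotically median unbiased estimator [see Hirano and Porter (2012)], whereas the method of Kuchibhotla, Balakrishnan and Wasserman (2024) relies on control of the median bias. Song (2014) found locally minimax estimators for a class of nondifferentiable functionals of known form, and Takatsu and Kuchibhotla (2024) gave general lower bounds. For a copula even the form of the singularity is unknown.

Call a confidence band *honest* if it keeps its level for every distribution with continuous margins. In other nonparametric problems, honesty over a large class forces wide intervals even at its most regular members [see Low (1997)]. We show that for Lipschitz functionals of a copula the cost can be made arbitrarily small on the scale $n^{-1/2}$, simultaneously at all copulas.

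Our main result, Theorem 3.1, gives an honest band which competes with an oracle that knows the distribution up to $\chi^2$-divergence of order $1/n$. The comparison has a slack $\varepsilon$ in the level, the sample size, the scaled radius and the probability with which it holds. It loses no other constant factor and needs no kind of differentiability. Consequently, up to such a slack, no honest band has a smaller high-probability bound on its radius at any copula. For linear functionals and smooth copulas, a version with $\varepsilon\to0$ is asymptotically no wider than the bootstrap band.

This band solves a very large multinomial minimax problem and is not a practical algorithm. Our second result, Theorem 4.1, gives an explicit honest interval for one value of a bivariate copula. It uses neither derivative estimates nor a separate pilot sample.

The closest earlier result known to us is that of Romano and Wolf (2000), who combined finite sample coverage with asymptotic efficiency for the mean of a bounded variable. We also borrow several ideas: a benchmark attached to each distribution from Cai, Low and Xia (2013), a small pilot sample from Bickel (1982), and multinomial approximation from Chamberlain (1987).

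Section 2 recalls the classical theory and defines the benchmark. Section 3 contains the construction of the band and the main theorem, and Section 4 treats the explicit interval.

## 2 The empirical copula process and a benchmark for confidence bands

Let $\mathcal F$ be the set of distribution functions on $\mathbb R^d$, $d\ge2$, with continuous margins. We identify a distribution function with its measure and write $\|\cdot\|$ for supremum norms. For any distribution function $H$ with margins $H_j$ and generalized inverses $H_j^-$, put

$$\Phi(H)(u)=H\big(H_1^-(u_1),\dots,H_d^-(u_d)\big),\qquad u\in[0,1]^d .$$

The observations $X_1,\dots,X_n$ are i.i.d. with distribution $F\in\mathcal F$ and empirical distribution function $F_n$. Thus $C=\Phi(F)$ and $C_n=\Phi(F_n)$. The direct multiplier method applies $\Phi$ to a weighted version of $F_n$.

Let $\mathbb B_C$ be the continuous centered Gaussian field with covariance $C(u\wedge v)-C(u)C(v)$, and let $\mathbb B_{C,j}$ be its $j$th margin.

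**Theorem 2.1** [Segers (2012)]**.** *Assume that, for each $j$, the derivative $\partial_jC$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$. Then $\sqrt n(C_n-C)\rightsquigarrow\mathbb G_C$ in $l^\infty([0,1]^d)$, where*

$$\mathbb G_C(u)=\mathbb B_C(u)-\sum_{j:\,0<u_j<1}\partial_jC(u)\,\mathbb B_{C,j}(u_j). \tag{1}$$

We call a copula *smooth* if it satisfies this assumption.

Throughout, $T$ is a set and $\psi:l^\infty([0,1]^d)\to l^\infty(T)$ satisfies $\|\psi(f)-\psi(g)\|\le\|f-g\|$. The parameter of interest is $\theta(F)=\psi(\Phi(F))$. Up to scaling, examples are the whole copula, a value $C(u)$, Spearman's rho, and the uniform or $L^p$-distance from $C$ to an arbitrary family of copulas.

For $H\in\mathcal F$ and every distribution function $G$,

$$\|\theta(G)-\theta(H)\|\le(d+1)\|G-H\|. \tag{2}$$

Indeed, let $x_j=G_j^-(u_j)$. Since $G_j(x_j-)\le u_j\le G_j(x_j)$ and $H_j$ is continuous, we have $|H_j(x_j)-u_j|\le\|G-H\|$. The copula $\Phi(H)$ is 1-Lipschitz in each argument, so $|H(x)-\Phi(H)(u)|\le d\|G-H\|$. As $\Phi(G)(u)=G(x)$, this proves (2).

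Estimators may be randomized, and $l^\infty(T)$ carries the $\sigma$-field generated by its balls. A *band* is an estimator $\hat\theta$ together with a random radius $\hat r$. If $T$ is a single point, it is an interval. It is *honest at level* $1-\alpha$ if

$$\mathbb P_F\big(\|\hat\theta-\theta(F)\|\le\hat r\big)\ge1-\alpha\qquad\text{for all }F\in\mathcal F.$$

Let $\chi^2(G,F)=\int(dG/dF-1)^2\,dF$ if $G\ll F$, and $\chi^2(G,F)=\infty$ otherwise. Our benchmark is the *local minimax radius* $r_m(F,\alpha,R)$. It is the infimum of all $r$ for which some estimator $\tilde\theta$ based on $m$ observations satisfies

$$\mathbb P_G\big(\|\tilde\theta-\theta(G)\|\le r\big)\ge1-\alpha\qquad\text{whenever }\chi^2(G,F)\le R/m .$$

This estimator may depend on $F$, so it knows every singularity of the copula. The benchmark bounds the radius of any honest band from below, in the following sense.

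**Lemma 2.2.** *If a band based on $m$ observations is honest at level $1-\beta$ and $\mathbb P_F(\hat r>r)\le\eta$, then $r_m\big(F,\beta+(\eta e^R)^{1/2},R\big)\le r$.*

*Proof.* If $\chi^2(G,F)\le R/m$, the likelihood ratio of the sample has second moment at most $(1+R/m)^m\le e^R$ under $F$. The Cauchy–Schwarz inequality gives $\mathbb P_G(\hat r>r)\le(\eta e^R)^{1/2}$. Now use the center of the band as the estimator. □

We shall also need a standard bound. Let $Y_1,\dots,Y_N$ be independent random vectors in $\mathbb R^d$, not necessarily identically distributed, and put

$$Z=\sup_x\Big|\sum_{i=1}^N\big(\mathbb I\{Y_i\le x\}-\mathbb P(Y_i\le x)\big)\Big|.$$

There is a constant $c_d$, depending only on $d$, such that

$$\mathbb EZ\le c_d\sqrt N,\qquad \mathbb P\big(Z>(c_d+t)\sqrt N\big)\le e^{-2t^2}\quad(t>0). \tag{3}$$

The first inequality follows from symmetrization and the entropy bound for Vapnik–Chervonenkis classes [see van der Vaart and Wellner (1996), Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4]. The second then follows from the bounded differences inequality of McDiarmid (1989).

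## 3 A direct multiplier band for arbitrary copulas

The construction rests on the following observation. Cut $\mathbb R^d$ into cells by a fine grid. The boundary of an orthant meets only a few slabs of the grid, so errors in the distributions *within* the cells have little effect on the distribution function. A small pilot sample determines these distributions well enough. The only remaining unknown is the vector of cell probabilities, and reweighting the pilot sample shows how $\theta$ depends on it. This dependence never has to be linearized.

Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,\alpha/2)$. Let $K$ and $n_0$ be integers depending only on $\varepsilon$ and $d$, to be chosen below, and set

$$k=(K+1)^d,\qquad b=\frac{40k}{\varepsilon},\qquad R=\frac{48b^3}{\varepsilon},\qquad n_1=\lfloor\varepsilon n/2\rfloor,\qquad m=\lceil(1-\varepsilon)n\rceil .$$

For $n<n_0$ we use the center $\theta(F_n)$ and the radius $(d+1)c_d/(\alpha\sqrt n)$. This band is honest by (2), (3) and Markov's inequality. For $n\ge n_0$ we proceed in four steps.

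**Step 1.** The $j$th coordinates of the first $K$ observations cut $\mathbb R^d$ into $K+1$ slabs. Intersecting the slabs over $j$ gives $k$ cells $Q_c$.

**Step 2.** The next $n_1$ observations form the pilot sample. Let $\hat p_c$ be the proportion of them in $Q_c$, and let $O=\{c:\hat p_c>0\}$ be the set of occupied cells. For $c\in O$ let $\hat F^c$ be the empirical distribution function of the pilot observations in $Q_c$. Define

$$\mathcal P=\Big\{\text{probability vectors }\pi\text{ on }O:\ \sum_{c\in O}\frac{(\pi_c-\hat p_c)^2}{\hat p_c}\le\frac{6b^2}{n_1}\Big\},\qquad H_\pi=\sum_{c\in O}\pi_c\hat F^c .$$

Thus $\Phi(H_\pi)$ is the direct multiplier copula of the pilot sample, with multiplier $\pi_c/\hat p_c$ on the cell $Q_c$.

**Step 3.** Consider the completely specified problem of estimating $\theta(H_\pi)$ from a table $N\sim\mathrm{Mult}(m,\pi)$. Let $\rho$ be the infimum of all $r$ for which some randomized rule $\delta$ satisfies

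$$\mathbb P_\pi\big(\|\delta(N)-\theta(H_\pi)\|\le r\big)\ge1-\alpha+\varepsilon\qquad\text{for all }\pi\in\mathcal P. \tag{4}$$

Choose a rule $\delta$ which satisfies (4) with $r=\rho+1/n$.

**Step 4.** Among the remaining observations take the first $m$ that fall into occupied cells, and let $N$ be their table of cell counts. If there are fewer than $m$, use an arbitrary table. Put

$$\hat\theta_n=\delta(N),\qquad \hat r_n=\rho+\frac{\varepsilon}{2\sqrt n}.$$

All four steps use only the ranks. These take finitely many values, so the choice in Step 3 raises no question of measurability.

**Theorem 3.1.** *Let $0<\varepsilon<\alpha/2$. The integers $K$ and $n_0$ can be chosen, depending only on $\varepsilon$ and $d$, such that the following holds for every 1-Lipschitz map $\psi$.*

*(a) For every $n$, the band $(\hat\theta_n,\hat r_n)$ is honest at level $1-\alpha$.*

*(b) For every $n\ge n_0$ and every $F\in\mathcal F$,*

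$$\mathbb P_F\Big(\hat r_n\le r_m(F,\alpha-\varepsilon,R)+\frac{\varepsilon}{\sqrt n}\Big)\ge1-\varepsilon .$$

For the proof let $p_c=F(Q_c)$, and let $F^c$ be the conditional distribution of $X_1$ given $Q_c$, with the grid regarded as fixed. Cells with $p_c=0$ are almost surely unoccupied and will be ignored. Put

$$p(O)=\sum_{c\in O}p_c,\qquad p^\circ_c=\frac{p_c\,\mathbb I\{c\in O\}}{p(O)},\qquad G_\pi=\sum_{c\in O}\pi_cF^c .$$

**Lemma 3.2.** *For suitable $K$ and $n_0$ depending only on $\varepsilon$ and $d$, all $n\ge n_0$ and all $F\in\mathcal F$, the following statements hold together with probability at least $1-\varepsilon/2$:*

*(i) $p^\circ\in\mathcal P$ and $1-p(O)\le b/n_1$;*

*(ii) $\chi^2(G_\pi,F)\le R/m$ for all $\pi\in\mathcal P$;*

*(iii) $(d+1)\|H_\pi-G_\pi\|\le\varepsilon/(4\sqrt n)$ for all $\pi\in\mathcal P$.*

*Proof.* We choose $K$ first and $n_0$ afterwards, so we may assume that $n_1\ge\max(\varepsilon n/4,K,2b)$. Write $|v|_p^2=\sum_cv_c^2/p_c$, and define $|v|_{\hat p}$ likewise for vectors supported on $O$. Conditionally on the grid,

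$$\mathbb E|\hat p-p|_p^2\le\frac k{n_1},\qquad \mathbb E\big(1-p(O)\big)=\sum_cp_c(1-p_c)^{n_1}\le\frac k{n_1},$$

$$\mathbb E\sum_c\frac{\hat p_c}{p_c}\le k,\qquad \mathbb E\sum_{c\in O}\frac{p_c}{\hat p_c}\le2k .$$

The last bound uses $\mathbb I\{M\ge1\}/M\le2/(M+1)$ and $\mathbb E(M+1)^{-1}\le\{(n_1+1)p_c\}^{-1}$ for the binomial variable $M=n_1\hat p_c$. By Markov's inequality, outside an event of probability at most $5k/b=\varepsilon/8$,

$$|\hat p-p|_p^2\le\frac b{n_1},\qquad 1-p(O)\le\frac b{n_1},\qquad \frac1b\le\frac{\hat p_c}{p_c}\le b\quad(c\in O).$$

In this case $|p^\circ-p|_p^2=(1-p(O))/p(O)\le2b/n_1$, and therefore

$$|p^\circ-\hat p|_{\hat p}^2\le b\,|p^\circ-\hat p|_p^2\le(1+\sqrt2)^2\,\frac{b^2}{n_1}\le\frac{6b^2}{n_1}.$$

This proves (i). For $\pi\in\mathcal P$ we obtain (ii) from

$$\chi^2(G_\pi,F)=|\pi-p|_p^2\le\frac{(\sqrt{6b^3}+\sqrt b)^2}{n_1}\le\frac{12b^3}{n_1}\le\frac Rm .$$

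For (iii) we use the decomposition

$$H_\pi-G_\pi=(H_{\hat p}-G_{\hat p})+\sum_{c\in O}(\pi_c-\hat p_c)(\hat F^c-F^c). \tag{5}$$

Condition on the grid and on the cell $c(i)$ of each pilot observation $X_i$. These observations are then independent with distributions $F^{c(i)}$, and

$$n_1(H_{\hat p}-G_{\hat p})(x)=\sum_i\big(\mathbb I\{X_i\le x\}-F^{c(i)}(x)\big).$$

Suppose that $x\in Q_c$ and that $Q_{c(i)}$ shares no slab with $Q_c$. Then $\mathbb I\{\,\cdot\le x\}$ is constant on $Q_{c(i)}$, and the $i$th term vanishes. Hence, for $x\in Q_c$, the sum runs over a fixed set of at most $dL$ indices, where $L$ is the largest number of pilot observations in a slab.

Put $\tau=c_d+\sqrt{\log b}$. We apply (3) to each of these $k$ index sets and to the observations in each occupied cell. Outside an event of probability at most $2k/b=\varepsilon/20$,

$$\|H_{\hat p}-G_{\hat p}\|\le\frac{\tau\sqrt{dL}}{n_1},\qquad \|\hat F^c-F^c\|\le\frac{\tau}{\sqrt{n_1\hat p_c}}\quad(c\in O). \tag{6}$$

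Because the margins are continuous, the probability of a slab is a spacing of $K$ independent uniform variables. It has mean $1/(K+1)$ and second moment $2/\{(K+1)(K+2)\}$. Summing the second moments of all $d(K+1)$ slab counts gives

$$\mathbb EL^2\le d\Big(n_1+\frac{2n_1^2}{K+2}\Big)\le\frac{3dn_1^2}{K}.$$

Thus $L^2\le24dn_1^2/(\varepsilon K)$ outside an event of probability at most $\varepsilon/8$. From (5), (6) and the Cauchy–Schwarz inequality we now get

$$\sqrt n\sup_{\pi\in\mathcal P}\|H_\pi-G_\pi\|\le2\tau\Big(\frac d\varepsilon\Big)^{1/2}\Big(\frac{24d}{\varepsilon K}\Big)^{1/4}+\frac{\tau b\sqrt{6kn}}{n_1}.$$

Since $\tau=O(\sqrt{\log K})$, we can choose $K$ so that the first term is at most $\varepsilon/\{8(d+1)\}$. We then choose $n_0$ so that the second term obeys the same bound. The exceptional events have total probability less than $\varepsilon/2$. □

*Proof of Theorem 3.1.* Enlarge $n_0$ so that, for $n\ge n_0$,

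$$n-K-n_1-m\ge\frac{\varepsilon n}4,\qquad \frac{16b}{\varepsilon^2n}\le\frac\varepsilon2,\qquad \frac1n+\frac{(d+1)b}{n_1}\le\frac{\varepsilon}{4\sqrt n}.$$

Condition on the first $K+n_1$ observations and suppose that (i)–(iii) hold.

(a) Extend the remaining observations to an infinite i.i.d. sequence. The table $N'$ of its first $m$ members in occupied cells has distribution $\mathrm{Mult}(m,p^\circ)$. We have $N=N'$ unless more than $\varepsilon n/4$ of the available observations fall into unoccupied cells. The expected number of such observations is at most $nb/n_1\le4b/\varepsilon$. Hence $\mathbb P(N\ne N')\le16b/(\varepsilon^2n)\le\varepsilon/2$.

By (i) and (4),

$$\|\delta(N')-\theta(H_{p^\circ})\|\le\rho+1/n$$

with probability at least $1-\alpha+\varepsilon$. Moreover $\|G_{p^\circ}-F\|\le1-p(O)$, so (2), (i) and (iii) give

$$\|\theta(H_{p^\circ})-\theta(F)\|\le\frac{\varepsilon}{4\sqrt n}+\frac{(d+1)b}{n_1}\le\frac{\varepsilon}{2\sqrt n}-\frac1n .$$

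Including the exceptional event of Lemma 3.2, the band misses $\theta(F)$ with probability at most $\varepsilon/2+\varepsilon/2+(\alpha-\varepsilon)=\alpha$.

(b) Let $r>r_m(F,\alpha-\varepsilon,R)$, and let $\tilde\theta$ be an estimator achieving this radius. We turn it into a rule for the problem of Step 3. Given a table $N$, draw $N_c$ independent points from $F^c$ for each $c\in O$, arrange all points in uniformly random order, and apply $\tilde\theta$.

If $N\sim\mathrm{Mult}(m,\pi)$, these points form an i.i.d. sample from $G_\pi$. For $\pi\in\mathcal P$, statement (ii) shows that the output is within $r$ of $\theta(G_\pi)$ with probability at least $1-\alpha+\varepsilon$. By (2) and (iii), the rule therefore satisfies (4) with radius $r+\varepsilon/(4\sqrt n)$.

This rule depends on the unknown $F$, but it is one of the rules over which the infimum $\rho$ is taken. Hence $\rho\le r+\varepsilon/(4\sqrt n)$. Letting $r$ decrease to $r_m(F,\alpha-\varepsilon,R)$ completes the proof. □

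Lemma 2.2 turns the theorem into a comparison with all honest bands, including those designed for one particular copula.

**Corollary 3.3.** *Let $n\ge n_0$ and $F\in\mathcal F$. Suppose that some band based on $m$ observations is honest at level $1-\alpha+2\varepsilon$ and has radius at most $r$ with $\mathbb P_F$-probability at least $1-\varepsilon^2e^{-R}$. Then*

$$\mathbb P_F\big(\hat r_n\le r+\varepsilon/\sqrt n\big)\ge1-\varepsilon .$$

*In particular, suppose that a sequence of bands, honest at level $1-\alpha+2\varepsilon$, has radii $r_n'$ with $\mathbb P_F(\sqrt n\,r_n'\le\ell)\to1$. Then, for all large $n$,*

$$\mathbb P_F\Big(\sqrt n\,\hat r_n\le\frac{\ell}{\sqrt{1-\varepsilon}}+\varepsilon\Big)\ge1-\varepsilon .$$

We do not know whether a single band can satisfy such a comparison with vanishing slack at every copula. In the comparison with the bootstrap at smooth copulas, the slack can be removed.

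For the rest of this section let $\varepsilon=\varepsilon_n$ tend to zero so slowly that $n\ge n_0(\varepsilon_n)$ for large $n$ and $R(\varepsilon_n)=o(\sqrt n)$. This choice does not depend on $F$ or $\psi$, and the band remains honest for every $n$.

For linear $\psi$ and smooth $C$, let $q$ be the $(1-\alpha)$-quantile of $\|\psi(\mathbb G_C)\|$. Any consistent bootstrap approximation of $\mathbb G_C$ gives a band of radius $(q+o_{\mathbb P}(1))/\sqrt n$.

**Theorem 3.4.** *If $\psi$ is linear, $C$ is smooth and $\varepsilon_n$ is chosen as above, then $\sqrt n\,\hat r_n\le q+o_{\mathbb P}(1)$.*

*Proof.* We bound the local minimax radius by using the estimator $\psi(C_m)$. The transformation $x\mapsto(F_1(x_1),\dots,F_d(x_d))$ sends $F$ to $C$ and does not increase $\chi^2$-divergences. Under any $G\ll F$ it preserves the copula and, almost surely, the ranks. We may therefore assume that $F=C$, and take all inverses in $[0,1]$.

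Consider any sequence of distributions $G=G^{(m)}$ with $\gamma=\chi^2(G,C)=o(m^{-1/2})$. By the Cauchy–Schwarz inequality,

$$|G(A)-C(A)|\le\{\gamma\,C(A)\}^{1/2}\qquad\text{for all Borel sets }A. \tag{7}$$

Let $\hat G$ be the empirical distribution function of $m$ observations from $G$, and let $B=\sqrt m(\hat G-G)$, with margins $B_j$. Since $G\to C$ uniformly, we have $B\rightsquigarrow\mathbb B_C$ [see van der Vaart and Wellner (1996), Section 2.8.3].

Put $x_j=G_j^-(u_j)$ and $\hat x_j=\hat G_j^-(u_j)$. All the following statements are uniform in $u$. We have $x\to u$ and

$$G_j(\hat x_j)-G_j(x_j)=-B_j(\hat x_j)/\sqrt m+O(1/m).$$

By (7), the distance $t=|\hat x_j-x_j|$ satisfies $t\le O_{\mathbb P}(m^{-1/2})+(\gamma+t)/2$, so $t=O_{\mathbb P}(m^{-1/2})$. Applying (7) again, the increments of $G$ and $C$ between $x$ and $\hat x$ differ by $o_{\mathbb P}(m^{-1/2})$, and the same holds for their margins. Since $\mathbb B_C$ is continuous, it follows that

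$$\begin{aligned}\sqrt m(\hat x_j-x_j)&=-B_j(u_j)+o_{\mathbb P}(1),\\ \sqrt m\{C_m(u)-\Phi(G)(u)\}&=B(u)+\sqrt m\{C(\hat x)-C(x)\}+o_{\mathbb P}(1).\end{aligned} \tag{8}$$

So far no smoothness has been used.

Now change one coordinate at a time in $C(\hat x)-C(x)$. The $j$th difference quotient lies in $[0,1]$. For every $\eta>0$ it converges in probability to $\partial_jC(u)$, uniformly on $\{\eta\le u_j\le1-\eta\}$. Outside this set $B_j(u_j)$ is uniformly small with high probability, if $\eta$ is small and $m$ is large. Hence $\sqrt m\{C_m-\Phi(G)\}\rightsquigarrow\mathbb G_C$, and by linearity $\sqrt m\{\psi(C_m)-\theta(G)\}\rightsquigarrow\psi(\mathbb G_C)$.

The support of a tight centered Gaussian law is a linear space, so $\|\psi(\mathbb G_C)\|$ has support $\{0\}$ or $[0,\infty)$. Thus $\mathbb P(\|\psi(\mathbb G_C)\|<q+\eta)>1-\alpha$ for every $\eta>0$. As the sequence $G^{(m)}$ was arbitrary,

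$$r_m\big(F,\alpha-\varepsilon_n,R(\varepsilon_n)\big)\le(q+\eta)/\sqrt m$$

for large $n$. Since $m/n\to1$, Theorem 3.1(b) gives the assertion. □

**Remark 3.5.** At a kink the new interval can be much shorter than the interval centered at the empirical copula, even if the latter is calibrated with the true sampling distribution. Let

$$C(v)=\tfrac12\min_jv_j+\tfrac12\prod_jv_j,\qquad u=(\tfrac12,\dots,\tfrac12),\qquad\psi(f)=f(u).$$

For every sequence $G$ as in the last proof, (8) gives

$$\sqrt m\{C_m(u)-\theta(G)\}=B(u)-2^{-d}\sum_jB_j(\tfrac12)+\tfrac12\Delta+o_{\mathbb P}(1),$$

where $-\max_jB_j(\tfrac12)\le\Delta\le-B_{j^*}(\tfrac12)$ and $j^*$ is a nonrandom index minimizing $x_j$. The left inequality is an equality if $G=C$.

The variables $B_j(\tfrac12)$ converge jointly to $(Z_0+Z_j)/\sqrt8$, with independent standard normal $Z_0,\dots,Z_d$. The maximum of these limits is $\tfrac12\sqrt{\log d}$ plus a term which is tight in $d$. The limits of the other terms are tight in $d$ as well.

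Using the estimator $C_m(u)+\sqrt{\log d}/(8\sqrt m)$ to bound the benchmark, we obtain

$$\sqrt n\,\hat r_n\le\tfrac18\sqrt{\log d}+\kappa+o_{\mathbb P}(1),$$

with $\kappa$ depending only on $\alpha$. In contrast, the limiting $(1-\alpha)$-quantile of $\sqrt n|C_n(u)-C(u)|$ is at least $\tfrac14\sqrt{\log d}-\kappa$. For large $d$ this is nearly twice the preceding bound.

## 4 Finite sample intervals for a single value of the copula

The constant $n_0$ in Theorem 3.1 is very large. For a single value $C(u)$ with $d=2$ and $u\in(0,1)^2$, we now give an interval which needs only four cells and has the same definition for all $n$.

The counts in the four quadrants at the true marginal quantiles are multinomial, with probabilities determined by $C(u)$. Chernozhukov, Hansen and Jansson (2009) use a pivot of this kind in quantile regression. As in Berger and Boos (1994), we let the unknown quantiles range over a preliminary confidence set. The acceptance region is shaped by direct multiplier copulas which are independent of the counts. At points of differentiability, the union over the quantiles then costs nothing asymptotically.

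For $\vartheta$ between the Fréchet bounds $\max(u_1+u_2-1,0)$ and $\min(u_1,u_2)$, put

$$p(\vartheta)=(\vartheta,\ u_1-\vartheta,\ u_2-\vartheta,\ 1-u_1-u_2+\vartheta).$$

For $x\in\mathbb R^2$ let $\nu(x)$ be the vector of sample proportions in the quadrants

$$\{y_1\le x_1,y_2\le x_2\},\quad\{y_1\le x_1,y_2>x_2\},\quad\{y_1>x_1,y_2\le x_2\},\quad\{y_1>x_1,y_2>x_2\}.$$

Write $|\cdot|$ for the maximum norm and set $a_n=\{\log(8n/\alpha)/(2n)\}^{1/2}$. A pair $(x,\vartheta)$ is called *plausible* if $|\nu(x)-p|\le a_n$, where $p=p(\vartheta)$.

For a plausible pair, quadrant $c$ contains at least

$$m_c=\max\{\lceil n(p_c-a_n)\rceil,0\}$$

observations. Let $\hat F^c$ be the empirical distribution of the *first* $m_c$ of them. If $m_c=0$, use a unit mass at the corner $(\pm\infty,\pm\infty)$ of that quadrant. For a probability vector $\pi$ define

$$S(\pi)=\Phi\Big(\sum_{c=1}^4\pi_c\hat F^c\Big)(u).$$

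For $\pi=p$ the mixture has marginal values $u_1,u_2$ at $x_1,x_2$, so $S(p)=\vartheta$. The departure of $S$ from additivity is measured by

$$\omega(r)=\sup_{|s|,|t|\le r}\big|S(p+s+t)-S(p+s)-S(p+t)+S(p)\big|,$$

where all arguments of $S$ are required to be probability vectors. Our score is

$$W(t)=|S(p+t)-\vartheta|+\sqrt n\,|t|\,\omega(|t|)\quad\text{if }|t|\le a_n,\qquad W(t)=\infty\quad\text{otherwise}.$$

Let $w$ be the $(1-\alpha)$-quantile of $W(\nu^*-p)$, where $n\nu^*\sim\mathrm{Mult}(n,p)$ and $S$ is held fixed. It is finite, since Hoeffding's inequality gives $\mathbb P(|\nu^*-p|>a_n)\le\alpha/n$. A plausible pair is *accepted* if $W(\nu(x)-p)\le w$. Let $I_n$ be the smallest closed interval containing every $\vartheta$ that occurs in an accepted pair. It depends on the data only through the ranks.

**Theorem 4.1.** *Let $d=2$, $u\in(0,1)^2$ and $F\in\mathcal F$.*

*(a) For every $n$, $\mathbb P_F(C(u)\in I_n)\ge1-\alpha$.*

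*(b) If $C(u)$ lies strictly between the Fréchet bounds, the length of $I_n$ is $O_{\mathbb P}(n^{-1/2})$.*

*(c) If, in addition, $C$ is differentiable at the point $u$, the endpoints of $I_n$ are*

$$C_n(u)\pm\frac{z\sigma}{\sqrt n}+o_{\mathbb P}(n^{-1/2}),$$

*where $z$ is the standard normal $(1-\alpha/2)$-quantile and $\sigma^2$ is the variance of the right-hand side of (1).*

No continuity of the derivatives is assumed in (c). By Rademacher's theorem, every copula is differentiable at almost every point.

*Proof.* (a) Take $x=(F_1^-(u_1),F_2^-(u_2))$ and $\vartheta=C(u)$. The four quadrants then have probabilities $p$. Generate the sample from $n$ independent quadrant labels and, independently, one infinite i.i.d. sequence from the conditional distribution on each quadrant of positive probability. An observation with label $c$ is the next unused member of sequence $c$.

Define $S$, $W$ and $w$ from the first $m_c$ members of these sequences. They are independent of $n\nu(x)\sim\mathrm{Mult}(n,p)$, so $W(\nu(x)-p)\le w$ with probability at least $1-\alpha$. On this event the pair is plausible, because $w<\infty$. The quantities just defined then coincide with those computed from the data, and the pair is accepted.

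(b) We may assume that $F=C$. All remainders below are uniform over plausible pairs, and all statements hold with probability tending to one.

Plausibility implies $|F_{nj}(x_j)-u_j|\le2a_n$. Hence $|x-u|\le3a_n$ and $\vartheta=C(u)+O_{\mathbb P}(a_n)$, so the entries of $p$ are bounded away from zero.

Let $s$ have coordinate sum zero and $|s|\le2a_n$, and put $H=\sum_c(p_c+s_c)\hat F^c$. Every observation used in $H$ has weight $\{1+O_{\mathbb P}(a_n)\}/n$. The unused observations are the last ones in their quadrants, and there are at most $2na_n$ per quadrant. Each quadrant contains a fixed set of positive probability, so all unused observations are among the last $\lceil n^{3/4}\rceil$ of the sample.

The set $V=\{y:\min_j|y_j-u_j|\le8a_n\}$ contains $O_{\mathbb P}(na_n)$ observations in total, and $O_{\mathbb P}(n^{3/4}a_n)$ of those last ones. The total variation of $H-F_n$ on $V$ is therefore

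$$O_{\mathbb P}\big(a_n^2+n^{-1/4}a_n\big)=o_{\mathbb P}(n^{-1/2}).$$

Together with the asymptotic equicontinuity of $\sqrt n(F_n-C)$, this gives, uniformly in $|y-u|\le8a_n$,

$$H(y)-H(x)=C(y)-C(x)+o_{\mathbb P}(n^{-1/2}),\qquad H_j(y_j)-H_j(x_j)=y_j-x_j+o_{\mathbb P}(n^{-1/2}).$$

Write $\bar s=(s_1+s_2,\,s_1+s_3)$. Then $H(x)=\vartheta+s_1$ and $H_j(x_j)=u_j+\bar s_j$. Since $|x-\bar s-u|\le7a_n$, we find $H_j^-(u_j)=x_j-\bar s_j+o_{\mathbb P}(n^{-1/2})$. Hence, uniformly in $s$,

$$S(p+s)=\vartheta+s_1+C(x-\bar s)-C(x)+o_{\mathbb P}(n^{-1/2}). \tag{9}$$

From now on let $t=\nu(x)-p$ and $\hat u_j=F_{nj}^-(u_j)$, so that $\hat u-u=O_{\mathbb P}(n^{-1/2})$. Equicontinuity yields $x-\bar t=\hat u+o_{\mathbb P}(n^{-1/2})$. As $\vartheta+t_1=F_n(x)$, formula (9) gives

$$S(p+t)=C_n(u)+o_{\mathbb P}(n^{-1/2}). \tag{10}$$

By (9), the function $S$ is 5-Lipschitz up to an error $o_{\mathbb P}(n^{-1/2})$. Thus $\omega(r)\le10r+o_{\mathbb P}(n^{-1/2})$ for $r\le a_n$. Moreover, $\sqrt n|\nu^*-p|\le\{\log(8/\alpha)/2\}^{1/2}$ with probability at least $1-\alpha$. It follows that $\sqrt n\,w\le\kappa$ for a constant $\kappa$ depending only on $\alpha$. By (10), every accepted pair satisfies

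$$|C_n(u)-\vartheta|\le w+o_{\mathbb P}(n^{-1/2}), \tag{11}$$

which proves (b).

(c) Put $\lambda(s)=s_1-\nabla C(u)\cdot\bar s$. Uniformly over plausible pairs, $\sqrt n\,\lambda(\nu^*-p)$ is asymptotically $N(0,\sigma^2)$. Here $\sigma>0$, because all quadrants have positive probability and the four coefficients of $\lambda$ are not all equal.

Fix $A>1$. We claim that, uniformly over accepted pairs and over $s$ with coordinate sum zero and $\sqrt n|s|\le\sqrt A$,

$$\sqrt n\,\big|W(s)-|\lambda(s)|\big|\le\frac{2\kappa}{\sqrt A}+o_{\mathbb P}(1). \tag{12}$$

Suppose first that $\sqrt n|t|\le A$. Then $x-u=O_{\mathbb P}(n^{-1/2})$. Differentiability at $u$ and (9) give

$$S(p+s)-\vartheta=\lambda(s)+o_{\mathbb P}(n^{-1/2})\qquad\text{for }\sqrt n|s|\le2A.$$

Hence $\omega(A/\sqrt n)=o_{\mathbb P}(n^{-1/2})$, and the left side of (12) is $o_{\mathbb P}(1)$. This case does not use acceptance.

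Suppose next that $\sqrt n|t|>A$. Acceptance implies $\sqrt n\,\omega(|t|)\le\kappa/A$. Since $|s|\le|t|$, the difference $S(p+s)-\vartheta$ is within $\omega(|t|)$ of

$$S(p+t+s)-S(p+t)=s_1+C(\hat u-\bar s)-C(\hat u)+o_{\mathbb P}(n^{-1/2})=\lambda(s)+o_{\mathbb P}(n^{-1/2}).$$

The second term in $W(s)$ is at most $\sqrt A\,\omega(|t|)$. This proves (12).

Letting $A\to\infty$, we conclude that $\sqrt n\,w=z\sigma+o_{\mathbb P}(1)$ uniformly over accepted pairs. By (11), $I_n$ is contained in the interval with endpoints $C_n(u)\pm(z\sigma+o_{\mathbb P}(1))/\sqrt n$.

Conversely, let $0<\eta<z\sigma$, and take $x=u$ and $\vartheta=C_n(u)\pm(z\sigma-\eta)/\sqrt n$. Then $t=O_{\mathbb P}(n^{-1/2})$, so these two pairs are plausible and the first case above applies. Together with (10), it gives $\sqrt n\,W(t)\to z\sigma-\eta$ and $\sqrt n\,w\to z\sigma$ in probability. Both pairs are therefore accepted with probability tending to one. Since $\eta$ is arbitrary, (c) follows. □
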